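# Tight Runtime Bounds for Isotropic Evolution Strategies with Rejection at a Degenerate Corner

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast an evolution strategy (ES) with isotropic mutations can minimize the sphere function over the nonnegative orthant of $\mathbf R^n$ when it rejects infeasible offspring. The ES has one parent and $\lambda$ offspring. It may choose step lengths by any rule, and it selects on the basis of objective values and feasibility. Suppose that $N=n/(1+\log\lambda)$ exceeds an absolute constant, and let $L\ge1$. We show that reducing the distance to the solution by a factor $e^L$, with probability above $1/4$, takes $\Omega\big(NL^2\log(1+\sqrt N/L)\big)$ generations from every starting point. A specially designed ES matches this bound from any start whose coordinates agree within a factor of two. For $\lambda=1$, the optimal cost is thus of order $n\log n$ at fixed accuracy and $n^{3/2}L$ for $L\ge\sqrt n$, compared with $nL$ without constraints. We also compute the high-dimensional convergence rate of the scale-invariant $(1+1)$-ES when only some variables are bounded.

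**Keywords**

Constrained optimization, evolution strategies, evolutionary pattern search, runtime analysis, lower bounds

## 1 Introduction

The simplest way for an evolutionary algorithm to handle a bound constraint is to discard the offspring that violate it. This looks harmless when the bound does not change the solution. The problem that we consider is of this kind:

$$\min_{x\in\mathbf R^n}\ f(x)=|x|^2\qquad\text{s.t.}\quad x_i\ge0,\quad i=1,\dots,n,\tag{1}$$

where $|\cdot|$ is the Euclidean norm. All $n$ bounds are active at the solution, but their multipliers vanish. The direction of steepest descent leads to the solution without leaving the feasible region.

Clevenger, Ferguson and Hart (2005, Example III) used this problem, with additional inactive upper bounds, to compare their filter-based evolutionary algorithm (FEA) with a self-adaptive $(1+2n)$-ES. The ES scaled worse with the dimension, and they attributed this to its isotropic mutations. Their experiment raises a question that does not seem to have been studied. Is a slowdown unavoidable for isotropic mutation with rejection, even with ideal step lengths, and if so, what is its order?

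We answer this question for single-parent strategies that select using objective values and feasibility. Throughout, let

$$\ell=1+\log\lambda,\qquad N=n/\ell,\qquad G(N,L)=NL^2\log\big(1+\sqrt N/L\big).$$

For $N$ above an absolute constant and $L\ge1$, every such ES needs order $G(N,L)$ generations to gain a factor $e^L$ with constant probability (Theorem 1). From a start whose coordinates agree within a factor of two, this many generations suffice (Theorem 2). For $\lambda=1$, the slowdown relative to unconstrained search therefore grows from $\log n$ to $\sqrt n$ as the required accuracy increases.

The reason is that selection does not see the direction $x/|x|$ of a feasible offspring. This direction performs a random walk whose speed, but not whose course, is controlled by the step-length rule. The walk brings some coordinates close to their bounds, and after that only short steps are feasible. The main difficulty is to prove this for rules that know the current point and can wait for favorable configurations.

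Section 2 defines the algorithms and reviews related work. Section 3 analyzes a single feasible step, and Section 4 proves the two runtime bounds. Section 5 gives exact rates for the $(1+1)$-ES and returns to the comparison with the FEA.

## 2 Algorithmic Formulation

### 2.1 An Isotropic ES with Rejection

Figure 1 describes the class of methods that we analyze.

> Given a feasible point $x_0\ne0$
> **For** $t=0,1,\dots$
>   Choose step lengths $r_1,\dots,r_\lambda>0$
>   Draw $\omega_1,\dots,\omega_\lambda$ independently and uniformly from the unit sphere
>   Set $y_j=x_t+r_j\omega_j$, and observe $f(y_j)$ and whether $y_j$ is feasible
>   Select $x_{t+1}$ among $x_t$ and the feasible $y_j$
> **End For**

*Figure 1: Pseudo-code for Algorithm B.*

An *instance* of Algorithm B consists of two measurable, possibly randomized rules:

- The step lengths may depend on $x_t$, on all earlier generations and on auxiliary random variables. They are chosen before the $\omega_j$ are drawn.
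- Selection may use all of this information, the step lengths, the values $f(y_j)$ and the feasibility indicators. It has no other access to the current $\omega_j$.

This class includes plus selection with Gaussian or heavy-tailed isotropic mutations, success-based step-size rules, and self-adaptation of a single step size. It also includes rules that know the distance from $x_t$ to every bound.

**Definition 1.** *For $L\ge1$, the* runtime *$T_L$ is the number of generations until a feasible point $y$ with $|y|\le e^{-L}|x_0|$ has been generated. A point is* balanced *if $0<\max_i x_i\le2\min_i x_i$.*

The symbols $c$ and $C$ denote positive absolute constants that may change from line to line. In Sections 3 and 4 we assume $N\ge N_0$ for a sufficiently large absolute constant $N_0$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$.

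### 2.2 A Pattern Search Example

For comparison, consider an FEA that keeps one feasible point and polls the pattern $\{\pm e_i\}$. It rejects infeasible points and halves its step length $\Delta$ when the current point is locally optimal. Suppose that $x_0$ is balanced and that $\Delta_0$ is within a constant factor of its coordinates.

A step $+\Delta e_i$ never improves $f$. A step $-\Delta e_i$ is feasible and improving exactly when $x_i\ge\Delta$. Thus all coordinates are below $\Delta$ when the step length is halved, and each coordinate moves at most once with the next step length. The FEA therefore needs $O(nL)$ iterations when it generates all $2n$ trial points in each iteration. If it tries the directions cyclically and accepts improvements at once, it needs $O(nL)$ evaluations.

### 2.3 Related Analyses

For the unconstrained sphere, the optimal number of generations of an isotropic $(1+\lambda)$-ES is of order $NL$ when $\lambda$ is polynomial in $n$ (Jägersküpper, 2006). See also Jägersküpper (2008), Akimoto et al. (2018) and Morinaga et al. (2022). The lower bounds in these papers limit the progress that a random direction can make toward a fixed point. They do not use the constraints, and to our knowledge they are the best bounds previously available for (1).

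Analyses of constrained ESs have treated a single linear constraint (Arnold, 2011; Chotard et al., 2015) and a circular cone with repair by projection (Spettel and Beyer, 2018). In both settings the position relative to the boundary is described by one number.

The closest ideas appear in two other places. Rechenberg (1973) analyzed a corridor with a constant step size, assuming that the parent is uniformly distributed across the corridor. He found an optimal step size of order $1/n$ and a success probability of $1/(2e)$. Neal et al. (2012) proved the $1/n$ scaling for the random walk Metropolis algorithm on the cube, with a fixed step size and a stationary start. Theorem 3 is a conical counterpart of these calculations. As in Neal et al., our proof of Theorem 2 uses the chain of accepted moves. Theorem 1 needs a different argument, because an adaptive rule need not preserve the uniform distribution.

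## 3 Feasible Isotropic Steps

Fix a feasible parent $x\ne0$ and let $u=\sqrt n\,x/|x|$. Write an offspring as $y=x+r\omega$ with

$$\omega=-a\,\frac{x}{|x|}+\sqrt{1-a^2}\,\frac v{\sqrt n}.$$

Here $v$ is uniform on $\{v\perp u,\ |v|^2=n\}$ and independent of $a$. The value $f(y)=|x|^2-2ra|x|+r^2$ does not depend on $v$.

If $ra\ge|x|$, then $y^Tx\le0$ and $y$ is almost surely infeasible. Otherwise $y$ is a positive multiple of $u+sv$, where $s=r\sqrt{1-a^2}/(|x|-ra)$. In that case $y$ is feasible exactly on the event

$$A=\{v_i\ge-\theta_i\text{ for all }i\},\qquad \theta_i=u_i/s,$$

and its normalized position is $u'=(u+sv)/\sqrt{1+s^2}$. With $Z=a/\sqrt{1-a^2}$ we have $|x|/|y|=(1+sZ)/\sqrt{1+s^2}$, so

$$\log^+(|x|/|y|)\le\min(s,1)\,Z^+.\tag{2}$$

For the rest of this section $u$ and $s>0$ are fixed, $P(A)>0$, and $k=-\log P(A)$. The first lemma describes how feasibility biases $v$.

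**Lemma 1.** *The following hold.*

*(a) $\sum_iQ(\theta_i)\le k+C$.*

*(b) $E[v_i\mid A]\le E[v_i1_{\{v_i>\theta_i\}}\mid A]$ for every $i$.*

*(c) Let $c_i\in[0,1]$, $c_0=Q(2)/2$ and $F(v)=\sum_i\big(v_i1_{\{v_i>\theta_i\}}-c_i1_{\{v_i\le-1\}}\big)$. Then*

$$E[F\mid A]\le k+C+\sum_i\big(\sqrt e\,Q(\theta_i-1)-c_0c_i\big).$$

*Proof.* Let $g$ be a standard normal vector, $\gamma=g^Tu/n$ and $\rho=\sqrt n/|g-\gamma u|$. We may take $v=\rho(g-\gamma u)$, and then $v$, $\gamma$ and $\rho$ are independent. For large $n$, the events

$$E_1=\{\gamma\ge0,\ \rho\ge1\},\qquad E_2=\{\gamma\ge0,\ 1/2\le\rho\le1\}$$

each have probability at least $1/5$. On either event $v_i\le\rho g_i$, because $u\ge0$.

On $A\cap E_1$ we have $g_i\ge-\theta_i$ for all $i$. Hence $P(A)/5\le\prod_i(1-Q(\theta_i))$, which gives (a).

On $E_2$ we have $F(v)\le\sum_iF_i$, where $F_i=g_i1_{\{g_i>\theta_i\}}-c_i1_{\{g_i\le-2\}}$. Hence $Ee^{F(v)}\le5\prod_iEe^{F_i}$. Moreover,

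$$Ee^{F_i}\le1+\sqrt e\,Q(\theta_i-1)-c_0c_i.$$

Jensen's inequality gives $E[F\mid A]\le k+\log Ee^F$, and (c) follows.

For (b), let $p=e_i-u_iu/n$, the projection of $e_i$ onto $u^\perp$. If $p=0$, then $v_i=0$ and there is nothing to prove. Otherwise the reflection $v\mapsto v-2v_ip/|p|^2$ preserves the law of $v$ and changes the sign of $v_i$. When $v_i>0$ it does not decrease any other coordinate, since $p_j\le0$ for $j\ne i$. It therefore maps $A\cap\{0<v_i\le\theta_i\}$ into $A\cap\{v_i<0\}$. Thus $E[v_i1_{A\cap\{v_i\le\theta_i\}}]\le0$. □

We now define a potential that measures how far the coordinates have spread toward their bounds. Fix $\beta\ge1$ with $e^\beta\le N^{1/10}$, and put

$$M=Ne^{-\beta},\qquad \chi(z)=e^{-\beta z}+\frac{\beta}{M(1+Mz)},\qquad W(u)=\sum_i\chi(u_i),\qquad\Psi=\log W.$$

The second term of $\chi$ supplies extra curvature close to the boundary. For $z\ge0$ we have $0<-\chi'(z)\le2\beta$, and

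$$\chi''(z)=\beta^2e^{-\beta z}+2\beta M(1+Mz)^{-3}$$

is decreasing. The mean of the $u_i$ is at most one, so Jensen's inequality and $\beta/M\le e^{-\beta}$ give

$$\ell M=ne^{-\beta}\le\sum_ie^{-\beta u_i}\le W(u)\le2\sum_ie^{-\beta u_i}\le2n.\tag{3}$$

Consequently $\Psi$ ranges over an interval of length at most $2\beta$.

The next lemma shows that a feasible step raises $\Psi$ on average, up to an error that is small unless feasibility was very unlikely.

**Lemma 2.** *Let $d(s)=\min(\beta s,1)^2$ and $K=1+k/\ell$. Then*

$$E[\Psi(u')-\Psi(u)\mid A]\ge c\,d(s)-C\beta K^8/M^2.$$

*Proof.* If $K\ge M^{1/4}$, the claim follows from $\Psi(u')-\Psi(u)\ge-2\beta$. So assume $K<M^{1/4}$. Then $s\le1$. Otherwise at least $3n/4$ of the $\theta_i$ would be at most $2$, and Lemma 1(a) would give $K\ge cN$.

Write $W=W(u)$, $d=d(s)$ and $S=Ms$. Define

$$w_i=\frac18\Big(d\,e^{-\beta u_i}+\frac{\beta sS}{(1+S\theta_i)^3}1_{\{\theta_i\ge1\}}\Big),$$

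$$Y=\frac sW\sum_i\chi'(u_i)v_i,\qquad B=\frac1W\sum_iw_i1_{\{v_i\le-1\}}.$$

Since $S\theta_i=Mu_i$, we have $w_i\le s^2\chi''(u_i)/2$ and $w_i\le\chi(u_i)/8$. In particular $0\le B\le1/8$.

On $A$, the monotonicity of $\chi$ gives $W(u')\ge W(u+sv)$. By Taylor's theorem, $\chi(u_i+sv_i)-\chi(u_i)-\chi'(u_i)sv_i$ is nonnegative, and it is at least $w_i$ when $v_i\le-1$. Hence $W(u')/W\ge1+Y+B$. It follows that

$$\Psi(u')-\Psi(u)\ge Y+B/2-8\beta Y^2.\tag{4}$$

For $Y\ge-1/2$, this comes from $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. For $Y<-1/2$, the right side is below $-2\beta$.

Consider first the quadratic term. By (3), $Y=p^Tv$ for a vector $p$ with $|p|\le2\beta s\sqrt n/(\ell M)$. Linear functions on the sphere are sub-Gaussian, so $E\exp(cY^2/|p|^2)\le2$. Jensen's inequality gives $E[Y^2\mid A]\le C(k+1)|p|^2$. Using $k+1\le K\ell$, $s^2\le d$ and $M\ge N^{9/10}$, we obtain

$$8\beta E[Y^2\mid A]\le C\beta^3KNM^{-2}d\le C\beta^3N^{-1/2}d.\tag{5}$$

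Now consider the other two terms. Put $c_i=w_i/(4\beta s)$, which lies in $[0,1]$. By Lemma 1(b) and $|\chi'|\le2\beta$,

$$E[Y+B/2\mid A]\ge-\frac{2\beta s}{W}E[F\mid A].$$

Lemma 4(b) in Appendix A is the elementary inequality

$$\sqrt e\,Q(\theta-1)\le\frac{c_0}{32}\frac{S}{(1+S\theta)^3}1_{\{\theta\ge1\}}+C\big(S^{1/2}+S^{-1/2}\big)Q(\theta).$$

When this is inserted in Lemma 1(c), its first term cancels the contribution of the second part of $w_i$. Its second term is summed using Lemma 1(a). Together with (3), this gives

$$E[F\mid A]\le C\big(S^{1/2}+S^{-1/2}\big)K\ell-\frac{c_0}{64}\frac{dW}{\beta s}.$$

Since $\ell/W\le1/M$, we conclude that

$$E[Y+B/2\mid A]\ge\frac{c_0}{32}d-\frac{C\beta K\,(S^{3/2}+S^{1/2})}{M^2}.\tag{6}$$

If $\beta s\le1$, then $d=\beta^2S^2/M^2$, and Young's inequality bounds the last term of (6) by $c_0d/64+C\beta K^8/M^2$. If $\beta s>1$, then $d=1$ and $1\le S\le M$, so that term is at most $C\beta M^{-1/4}\le c_0/64$. Finally, (5) is at most $c_0d/128$ for large $N$. The lemma now follows from (4). □

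## 4 Analysis of ESs with Rejection

The following parameters are used in both runtime bounds:

$$L'=\min(L,\sqrt N),\qquad\beta=\max\Big(1,\ \frac15\log\frac{\sqrt N}{L'}\Big).$$

They satisfy $e^\beta\le N^{1/10}$ and

$$c\,G(N,L)\le\beta NLL'\le C\,G(N,L),\qquad \beta L'\le C\sqrt N,\qquad\beta e^{2\beta}L'^2\le CN.\tag{7}$$

### 4.1 The Lower Bound

Let $s_t$ be the value of $s$ for the offspring selected in generation $t$, with $s_t=0$ if the parent is kept. The next lemma limits the accepted steps of any instance.

**Lemma 3.** *For every instance of Algorithm B and every integer $\tau\ge0$,*

$$E\sum_{t<\tau}d(s_t)\le C\beta\,(1+\tau/M^2).$$

*Proof.* In a given generation, condition on the past, the step lengths, the auxiliary variables used to choose them, and $a_1,\dots,a_\lambda$. The tangential vectors $v$ of the offspring are still independent and uniform. Selection depends on them only through their feasibility events $A_j$. Thus, given that offspring $j$ is selected, its tangential vector is uniform on $A_j$.

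Let $q_j$ be the conditional probability of selecting offspring $j$, and omit indices with $q_j=0$. Since $q_j\le P(A_j)$, the corresponding quantity in Lemma 2 satisfies $K_j\le1+\ell^{-1}\log(1/q_j)$. If $q_j\ge\lambda^{-2}$, then $K_j\le3$. Otherwise $q_jK_j^8\le C\sqrt{q_j}\le C/\lambda$. Hence $\sum_jq_jK_j^8\le C$.

By Lemma 2, the expected increase of $\Psi$ in generation $t$ is at least $c\,Ed(s_t)-C\beta/M^2$. Sum over $t<\tau$, and recall that $\Psi$ varies by at most $2\beta$. □

We can now prove the main result.

**Theorem 1.** *There are absolute constants $N_0$ and $c>0$ with the following property. If $N\ge N_0$ and $L\ge1$, then for every feasible $x_0\ne0$ and every instance of Algorithm B on problem (1),*

$$P\big(T_L\le c\,G(N,L)\big)\le1/4.$$

*Proof.* We may assume that a feasible offspring that meets the target is selected when one first appears. This modification is an instance of Algorithm B with the same runtime. Then $T_L\le\tau$ implies

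$$\Lambda_\tau:=\sum_{t<\tau}\log^+\big(|x_t|/|x_{t+1}|\big)\ge L.$$

Let $Z_*$ be the largest value of $Z^+$ among the offspring of a generation. For every $\eta>0$ and $s\ge0$,

$$\min(s,1)Z_*\le\eta Z_*^2+NZ_*^5+\Big(\frac1{4\eta\beta^2}+N^{-1/4}\Big)d(s).$$

For $\beta s\le1$ this follows from $sZ_*\le\eta Z_*^2+s^2/(4\eta)$. For $\beta s>1$ it follows from $Z_*\le N^{-1/4}+NZ_*^5$.

Lemma 4(a) gives $EZ_*^2\le C/N$ and $EZ_*^5\le CN^{-5/2}$. By (2) and Lemma 3,

$$E\Lambda_\tau\le C\tau\Big(\frac\eta N+N^{-3/2}\Big)+C\Big(\frac1{\eta\beta}+\beta N^{-1/4}\Big)\Big(1+\frac\tau{M^2}\Big).$$

Take $\eta=C_1/(\beta L')$. For a large absolute constant $C_1$ and large $N$, the factor multiplying $1+\tau/M^2$ is at most $L'/8$. Using (7), we obtain

$$E\Lambda_\tau\le\frac{L'}8+C\tau\Big(\frac1{\beta NL'}+N^{-3/2}+\frac{L'e^{2\beta}}{N^2}\Big)\le\frac L8+\frac{C_2\,\tau}{\beta NL'}.$$

For $\tau\le\beta NLL'/(8C_2)$ this is at most $L/4$. Markov's inequality and (7) complete the proof. □

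Note that $G(n,L)\le\ell^{3/2}G(N,L)\le C\lambda G(N,L)$. Thus the total number of offspring required is $\Omega(G(n,L))$ for every admissible $\lambda$.

### 4.2 A Matching Strategy

For the upper bound we construct an ES whose accepted moves, after rescaling, have exactly independent coordinates. Fix $s\in(0,1)$ and consider the Markov chain on the orthant

$$z_{j+1}=\frac{z_j+s\xi_j}{\sqrt{1+s^2}},\tag{8}$$

where $\xi_j$ is a standard normal vector conditioned on $z_j+s\xi_j\ge0$. From a fixed start, its coordinates are independent one-dimensional chains. Lemma 5 in Appendix A gives the estimates that we need for them.

**Theorem 2.** *There are absolute constants $N_0$ and $C$ with the following property. If $N\ge N_0$ and $L\ge1$, there is an instance of Algorithm B such that, for every balanced $x_0$,*

$$P\big(T_L\le C\,G(N,L)\big)\ge3/4.$$

*Apart from $n$, $\lambda$, $L$ and its own random choices, this instance uses only objective values and feasibility indicators.*

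*Proof.* Set $s=\varepsilon/(\beta L'\sqrt N)$, where $\varepsilon>0$ is a small absolute constant. No other constant in this proof depends on $\varepsilon$, except $N_0$ and the final $C$.

*The strategy.* Along with the parent $x$, the strategy stores a positive number, which we regard as the norm of a rescaled parent $z=|z|\hat x$, where $\hat x=x/|x|$. Initially $|z|=\sqrt n$, so $z_0\in[1/2,2]^n$. Each offspring is produced independently as follows.

1. Draw $b$ from the density $\psi(b)=\frac12e^{-|b-\sqrt\ell|}$, and draw a standard normal vector $g=-\zeta\hat x+g_\perp$, where $g_\perp\perp\hat x$.
2. If $|z|/s+b\le0$, use any step length and discard the offspring. Otherwise set $y=x+\sigma g$, where $\sigma=|x|/(|z|/s+b)$.
3. Mark the offspring with probability $1_{\{\sqrt\ell\le\zeta\le\sqrt\ell+1\}}\,\varphi(b-\zeta)/(4\psi(b))$. This is at most one, because $\varphi(w)e^{|w|+1}\le2$ for all $w$.

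The first marked feasible offspring, if there is one, becomes the parent. The stored norm is then replaced by $s|y|/(\sigma\sqrt{1+s^2})$. The number $\zeta$ is determined by $f(x)$, $f(y)$, $\sigma$ and the step length $\sigma|g|$, so this is an instance of Algorithm B.

Put $\xi=(b-\zeta)\hat x+g_\perp$, so that $y=(\sigma/s)(z+s\xi)$. The marking rule replaces the density $\psi(b)$ by $\varphi(b-\zeta)$. Hence, given a mark, $\xi$ is a standard normal vector. The probability of a mark is

$$p_0=\tfrac14P\big(\sqrt\ell\le\zeta\le\sqrt\ell+1\big)\ge ce^{-3\ell/4}.$$

If $z+s\xi\ge0$, then $|z|/s+b-\zeta=\hat x^T(z+s\xi)/s\ge0$. So step 2 never discards a marked draw with $z+s\xi\ge0$. It follows that the successive rescaled parents form the chain (8).

*Progress per move.* Write $\sigma'=\sigma/|x|$. For an accepted move we have $0\le\sigma'\zeta\le1$ and $\zeta\ge\sqrt\ell\ge1$. Therefore $\sigma'\le1$ and

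$$\frac{|y|^2}{|x|^2}=(1-\sigma'\zeta)^2+\sigma'^2|g_\perp|^2\le1-\sigma'\sqrt\ell+\sigma'^2|\xi|^2.\tag{9}$$

Let $E_j$ be the event that $c\sqrt n\le|z_j|\le C\sqrt n$ and $|\xi_j|\le C\sqrt n$. Given $z_j$, the coordinates of $\xi_j$ are independent with densities at most $2\varphi$. By Lemma 5(a) and Chernoff's bound, the constants can be chosen so that $P(E_j^c)\le3e^{-n}$.

Let $D_j=\log(|x|^2/|y|^2)$ be the gain in move $j$. On $E_j$ we have $|b|\le C\sqrt n$, so $\sigma'$ is within constant factors of $s/\sqrt n$ when $\varepsilon$ is small. Since $s\sqrt N\le\varepsilon$, inequality (9) gives

$$D_j\ge cs/\sqrt N-Cs^2\ge c_1s/\sqrt N$$

for an absolute constant $c_1\in(0,1)$. In all cases $D_j\ge-\log(1+|\xi_j|^2)\ge-|\xi_j|$. Thus

$$D_j\ge c_1s/\sqrt N-(1+|\xi_j|)1_{E_j^c}.$$

The last term has expectation at most $C\sqrt n\,e^{-n/2}$. By (7), $s/\sqrt N\ge c\varepsilon n^{-3/2}$, so this expectation is at most $c_1s/(16\sqrt N)$ for large $N_0$.

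Let $J=\lceil4L\sqrt N/(c_1s)\rceil$. By Markov's inequality, $\sum_{j<J}D_j\ge2L$ with probability at least $7/8$. On this event the target is reached within $J$ moves.

*Time per move.* We claim that

$$\sum_iEQ(z_{j,i}/s)\le\ell/8\qquad\text{for all }j<J.\tag{10}$$

If $L>\sqrt N$, then $s=\varepsilon/N$, and Lemma 5(a) bounds the sum by $Cns=C\varepsilon\ell$. If $L\le\sqrt N$, then $Js^2\le C\varepsilon/\beta$, so Lemma 5(b) applies with $\mu=40\beta$. It bounds the sum by $Cnse^{-5\beta}\le C\varepsilon\ell$. In both cases (10) holds for small $\varepsilon$.

In state $z$, a generation produces a move with probability at least $\frac12\min(1,\lambda p_0p(z))$, where $p(z)=\prod_i\Phi(z_i/s)$. Independence, the inequality $1/\Phi\le1+2Q$ on $[0,\infty)$, and (10) give $E[1/p(z_j)]\le e^{\ell/4}$. Since $\lambda p_0\ge ce^{\ell/4}$, each of the first $J$ moves takes at most $C$ generations in expectation.

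With probability at least $7/8$, these moves take at most $8CJ$ generations in total. Finally, $J\le C\beta NLL'/\varepsilon$, and (7) completes the proof. □

## 5 Convergence Examples

### 5.1 Example I: The Scale-Invariant $(1+1)$-ES

The strategy of Theorem 2 was designed for its analysis. We now show that the order $n^{-3/2}$ is also the long-run rate of a standard method, and we find the constant.

Impose the bounds $x_i\ge0$ only for $i\le m$. The scale-invariant $(1+1)$-ES generates $y=x+(s|x|/\sqrt n)g$, where $s>0$ is fixed and $g$ is standard normal. It accepts $y$ if $y$ is feasible and $f(y)\le f(x)$.

**Theorem 3.** *Let $n\ge2$. From every feasible $x_0\ne0$, the quantity $t^{-1}\log(|x_0|/|x_t|)$ and the fraction of accepted offspring converge almost surely to constants $R$ and $p_{\rm acc}$ that do not depend on $x_0$. Suppose that $n\to\infty$ with $s\sqrt n\to\sigma^*\in[0,\infty)$ and $ms\to\kappa\in[0,\infty)$. Then, for a standard normal variable $\zeta$,*

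$$\frac{\sqrt n}{s}R\to e^{-\kappa/\pi}\,E(\zeta-\sigma^*/2)^+,\qquad p_{\rm acc}\to e^{-\kappa/\pi}\,Q(\sigma^*/2).$$

*Proof.* The directions $x_t/|x_t|$ form a Markov chain. On the event $|y|\le|x|$, the density of the proposed direction depends only on its angle $\alpha$ with $x$. The chain is therefore reversible with respect to the uniform distribution on feasible directions.

For $|x|=1$, the density of $y$ is bounded below on the unit ball, uniformly in $x$. Hence the chain satisfies Doeblin's condition, and the strong law of large numbers holds from every initial state (Meyn and Tweedie, 2009). It gives

$$R=E\big[\bar p(\alpha)\log^+(|x|/|y|)\big],\qquad p_{\rm acc}=E\big[\bar p(\alpha)1_{\{|y|\le|x|\}}\big].$$

Here $\bar p(\alpha)$ is the probability that a uniform feasible direction stays feasible after moving through the angle $\alpha$ in a uniform tangent direction. The feasible region is a convex cone, so $\bar p$ is nonincreasing on $[0,\pi)$.

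Let $z$ and $g$ be independent standard normal vectors, and let $\alpha'$ be the angle between $z$ and $z+s'g$. This angle is independent of the direction of $z$ and of the tangent direction. Consequently

$$E\bar p(\alpha')=P(z+s'g\text{ feasible}\mid z\text{ feasible})=\Big(1-\frac{\arctan s'}\pi\Big)^m.$$

Take $s'=(1\pm2\delta)s$ with $0<\delta<1/2$. Since $\alpha'/s'\to1$ in probability, monotonicity yields

$$\liminf\bar p((1+\delta)s)\ge e^{-(1+2\delta)\kappa/\pi},\qquad\limsup\bar p((1-\delta)s)\le e^{-(1-2\delta)\kappa/\pi}.$$

We also have $\alpha/s\to1$ in probability. Therefore $\bar p(\alpha)\to e^{-\kappa/\pi}$ in probability.

Put $\sigma'=s/\sqrt n$ and $\zeta=-g^Tx/|x|$. Then $|y|^2/|x|^2=1-2\sigma'\zeta+\sigma'^2|g|^2$, so $\log(|x|/|y|)/\sigma'\to\zeta-\sigma^*/2$ in probability. The positive parts are uniformly integrable, because $|y|/|x|\ge|1-\sigma'\zeta|$ and $E(\log^+|1-\sigma'\zeta|^{-1})^2=O(\sigma'^2)$. Both limits follow. □

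For $m=n$ and $s=\kappa/n$ with $\kappa>0$, the rate is asymptotic to $\kappa e^{-\kappa/\pi}(2\pi)^{-1/2}n^{-3/2}$. The best choice is $\kappa=\pi$, for which

$$R\sim\frac{\sqrt{\pi/2}}{e}\,n^{-3/2}\approx0.461\,n^{-3/2},\qquad p_{\rm acc}\to\frac1{2e}.$$

For $m=o(\sqrt n)$, the theorem gives the classical rate on the unconstrained sphere, whose optimal success probability is about $0.27$. The bounds thus begin to matter when there are about $\sqrt n$ of them. The sphere and corridor values behind Rechenberg's one-fifth rule appear as the two extremes of a single family.

### 5.2 Example II: Comparison with the FEA

The following table compares the optimal order for Algorithm B with the bounds of Section 2.2, for large $n$ and a balanced start.

| Method | Fixed $L$ | $L\ge\sqrt n$ |
|---|---|---|
| Best ES, $\lambda=1$ (offspring) | $\Theta(n\log n)$ | $\Theta(n^{3/2}L)$ |
| FEA, cyclic polling (trial points) | $O(n)$ | $O(nL)$ |
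| Best ES, $\lambda=2n$ (generations) | $\Theta(n)$ | $\Theta\big(n^{3/2}L/(\log n)^{3/2}\big)$ |
| FEA, $2n$ trial points (iterations) | $O(n)$ | $O(nL)$ |

The advantage of a pattern aligned with the bounds is therefore polynomial at high accuracy, and no step-length rule can remove it. At fixed accuracy the situation is different: a suitably tuned ES with $2n$ offspring needs only order $n$ generations.

The experiment of Clevenger et al. (2005) used a fixed accuracy, $L\approx5.7$. It also imposed upper bounds and counted only feasible evaluations. Our results establish the separation suggested by that experiment, but they do not predict its particular curves.

## 6 Discussion

For single-parent isotropic search with rejection, Theorems 1 and 2 determine the cost of problem (1) up to constant factors, simultaneously in the dimension, the accuracy and the number of offspring. The constraints do not move the solution or obstruct the gradient, yet for $\lambda=1$ they cost a factor of order $\sqrt n$ at high accuracy.

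The quadratic dependence on $L$ for $L\le\sqrt N$ has a simple interpretation. Progress is linear in the step length, whereas the spread of the coordinates is quadratic in it. A strategy that aims for higher accuracy can take shorter steps from the outset and so postpone contact with the bounds. This is why the step length in Theorem 2 depends on $L$. The benefit ends when $L$ reaches $\sqrt N$.

We have not shown that self-adaptation or the one-fifth rule attains the optimal order, although both are subject to the lower bound. The lower bound does not cover multiple parents, recombination, repair, or selection that uses the values of the constraints. In particular, it does not cover an isotropic ES that keeps infeasible points in a filter. Theorem 1 gives the benchmark against which the benefit of such a filter can be measured.

## A Auxiliary Estimates

**Lemma 4.** *(a) If $N\ge N_0$, then $EZ_*^5\le CN^{-5/2}$ and $EZ_*^2\le C/N$.*

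*(b) For all $\theta\ge0$ and $S>0$, with $U=S^{1/2}+S^{-1/2}$,*

$$\sqrt e\,Q(\theta-1)\le\frac{c_0}{32}\frac S{(1+S\theta)^3}1_{\{\theta\ge1\}}+CU\,Q(\theta).$$

*Proof.* (a) A spherical cap of angular radius $\alpha\le\pi/2$ has normalized measure at most $\sin^{n-1}\alpha$. Hence

$$P(Z_*>z)\le\lambda(1+z^2)^{-(n-1)/2}.$$

This is at most $e^{-nz^2/10}$ for $\sqrt{10/N}\le z\le1$, and at most $e^{-cn}z^{-6}$ for $z\ge1$. Integrating against $5z^4\,dz$ gives the first bound. The second follows from Jensen's inequality.

(b) On $[-1,\infty)$, the ratio $Q(\theta)/\varphi(\theta)$ is within constant factors of $1/(2+\theta)$. Thus $Q(\theta-1)\le Ce^\theta Q(\theta)$ for $\theta\ge0$. This proves the claim when $e^\theta\le C_3U$, for any fixed $C_3\ge e$.

If $e^\theta>C_3U$, then $\theta\ge1$ and

$$\frac S{(1+S\theta)^3}\ge\frac{S}{\theta^3(1+S)^3}\ge\frac1{\theta^3U^4}\ge C_3^4\,\theta^{-3}e^{-4\theta}.$$

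The function $\theta^3e^{4\theta}Q(\theta-1)$ is bounded on $[1,\infty)$, so the claim holds in this case too once $C_3$ is large enough. □

**Lemma 5.** *Let $z_j$ be one coordinate of the chain (8), with $0<s<1$ and $z_0\in[1/2,2]$.*

*(a) For all $j\ge0$ and $\delta>0$, we have $EQ(z_j/s)\le Cs$, $P(z_j\le\delta)\le C\delta$ and $Ee^{z_j^2/4}\le C$.*

*(b) If $1\le\mu\le1/s$ and $js^2\le c/\mu$, then $EQ(z_j/s)\le Cse^{-\mu/8}$.*

*Proof.* Let $H$ be the transition kernel. The unconditioned step is reversible with respect to the standard normal law. Hence $H$ is reversible with respect to the probability measure $\nu(dz)\propto\Phi(z/s)\varphi(z)\,dz$ on $[0,\infty)$. The density of $\nu$ lies between $\varphi$ and $4\varphi$.

The truncated normal laws $H(z,\cdot)$ have a monotone likelihood ratio, so they increase stochastically with $z$. Thus $z_j$ lies stochastically between two chains, started from $\nu$ conditioned on $I=[1/4,1/2]$ and on $[2,3]$, respectively. At all times the laws of both chains are at most $C\nu$. This proves (a).

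For (b), comparison with the lower chain and reversibility give

$$EQ(z_j/s)\le C\int_0^\infty Q(z/s)\,H^j(z,I)\,dz.\tag{11}$$

Let $V(z)=\cosh\mu z$. Since $V\ge1$ on $\mathbf R$ and $V$ increases on $[0,\infty)$,

$$HV(z)-1\le\frac{e^{\mu^2s^2/2}V(z)-1}{\Phi(z/s)}\le\big(e^{\mu^2s^2/2}V(z)-1\big)\big(1+2Q(z/s)\big).$$

Moreover, $e^{\mu^2s^2/2}V(z)-1\le\mu^2(s^2+z^2)V(z)$ and $(s^2+z^2)Q(z/s)\le Cs^2$. Hence $HV\le e^{C\mu^2s^2}V$.

For $js^2\le c/\mu$ with $c$ small enough, Markov's inequality now gives

$$H^j(z,I)\le\frac{e^{C\mu^2s^2j}\,V(z)}{\cosh(\mu/4)}\le2e^{-\mu/8}e^{\mu z}.$$

Insert this in (11). Since $\mu s\le1$, we have $\int_0^\infty Q(z/s)e^{\mu z}\,dz\le Cs$, which completes the proof. □
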